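# A single telescoping sum for restless rotting bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rotting bandit, actions lose value as time passes (restless) or as they are used (rested). Seznec et al. (2020) showed that RAW-UCB, FEWA and their efficient variants are near-optimal in both cases, without knowing the horizon or the amount of decay. We give a short proof of their variation budget theorem for all four policies. It compares each pull with the pull of the same arm made $h$ pulls earlier, for one fixed $h$, and the regret telescopes. The proof needs no batches, no separate analysis of first pulls and no case distinction on the budget. It halves the leading constant, removes a second-order term, and uses only the range of the rewards. We also derive their piece-wise stationary and rested guarantees, with the same tuning and no larger constants.

## 1 Introduction

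A learner in a changing environment must decide how much of its past to trust. This decision is easier when rewards can only decay, as when a news item ages or a user tires of a genre. Old observations then overestimate an action, so every window of past observations gives a valid upper confidence bound. RAW-UCB (Seznec et al., 2020) uses the smallest of these bounds. Its analysis is therefore free to choose the window, and we show that a constant choice is enough to reach the minimax rate under a variation budget, up to a logarithmic factor.

**Restless stochastic bandits.** Besbes et al. (2014) introduced the variation budget $V_T$ and identified the rate $(KV_TT^2)^{1/3}$ for $K$ arms and horizon $T$. Cheung et al. (2019) analyze a sliding-window policy by telescoping its bias, with a window measured in rounds and tuned to $V_T$. For decaying rewards, Theorem 1 of Seznec et al. (2020) shows that RAW-UCB needs no such tuning. Their proof cuts time into batches and lets the window grow inside each batch. We know of no other proof. The extension of Genalti et al. (2026) to graph-triggered bandits applies the restless bound to each clique.

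**Rested rotting bandits.** Heidari et al. (2016) treated the noiseless problem. Levine et al. (2017) average a fixed number of recent pulls of each arm, after an exploration phase, and obtain a bound of the same shape as our Theorem 1. Seznec et al. (2019) introduced FEWA and reached $\widetilde{\mathcal O}(\sqrt{KT})$.

We make three contributions.

- We bound the best available mean by the mean of a *single* earlier pull, at *any* lag (Section 3). One argument covers the four policies.
- We sum this bound at a constant lag to prove the variation budget theorem (Section 4). The complete proof consists of Proposition 1, Lemma 1 and one telescoping sum.
- We recover the other upper bounds of Seznec et al. (2020) from the same tools (Sections 4 and 5).

Several ingredients are borrowed, and we reprove each one that we use. The favorable event and the window inequality (5) come from Seznec et al. (2019, 2020). The latter paper also telescopes at lag one to control first pulls, and our piece-wise stationary and rested proofs condense its arguments. The balance between a fixed window's bias and its noise is that of Levine et al. (2017) and Cheung et al. (2019). Pulls $h$ apart are also compared by Metelli et al. (2022), to estimate the slope of a rising arm.

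## 2 Decreasing multi-armed bandits

There are $K\ge2$ arms. At round $t$, the learner uses the history $\mathcal H_{t-1}$ to select an arm $i_t$, and observes
$$o_t=\mu_{i_t}(t,N_{i_t,t-1})+\varepsilon_t .$$
Here $N_{i,t}$ counts the pulls of arm $i$ in the first $t$ rounds, and $\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal H_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

**Decreasing rewards.** The following assumption is in force everywhere.

**Assumption 1.** *Each $\mu_i(t,n)$ is non-increasing in $t$ and in $n$.*

Let $\mu_t^\star\triangleq\max_i\mu_i(t,N_{i,t-1})$ be the best mean available at round $t$. Let $x_{i,n}$ be the mean of the $n$-th pull of arm $i$. We give each arm a fictitious past by setting
$$x_{i,n}\triangleq\mu_1^\star\qquad\text{for all }n\le0. \tag{1}$$
This extends a convention that Seznec et al. (2020) use for one index in the rested case. Both $t\mapsto\mu_t^\star$ and $n\mapsto x_{i,n}$ are non-increasing.

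**Learning problem.** The regret $R_T$ is the largest total mean obtainable with $T$ pulls, minus the total mean that the learner collects. The problem is *restless* if the means depend only on $t$, and *rested* if they depend only on $n$. In the restless case, $R_T=\sum_{t\le T}(\mu_t^\star-\mu_{i_t}(t))$.

## 3 The RAW-UCB algorithm and its variants

**Notation.** For an arm pulled $N$ times, the *window* of length $w$ and delay $d$ consists of its pulls $N-d-w+1,\dots,N-d$. A policy uses one of two families.

- *Full windows:* every length $w\le N$, with $d=0$.
- *Dyadic windows:* every power of two $w\le N$, with $d=N\bmod\lceil w/2\rceil$.

The dyadic windows are those maintained by the efficient algorithms with parameter $m=2$ (Appendix C).

At the start of round $t$, let $\hat\mu_i^w$ and $\bar\mu_i^w$ be the averages of the observations and of their means over the window of length $w$ of arm $i$. In both families, $d$ is non-decreasing in $w$, so neither end of the window moves forward when $w$ grows. Hence
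$$\bar\mu_i^w\text{ is non-decreasing in }w,\qquad\text{and}\qquad\bar\mu_i^w\ge\mu_i(t,N_{i,t-1}). \tag{2}$$

**A favorable event.** Given a parameter $\alpha$, the confidence radius at round $t$ is $b_w\triangleq\sigma\sqrt{2\alpha\log(t)/w}$. A round $t>K$ is *bad* if $|\hat\mu_i^w-\bar\mu_i^w|>b_w$ for some arm and one of its windows. All other rounds are *good*. Let $B$ be the set of bad rounds up to $T$. Put $\beta\triangleq\alpha-2$ for full windows and $\beta\triangleq\alpha-1$ for dyadic windows.

**Proposition 1.** *If $\beta\ge2$, then $\mathbb E|B|\le6$. If $\beta\ge3$, then $\mathbb E\sum_{t\in B}t\le6$.*

**The four policies.** Each policy pulls every arm once and then follows one of two rules, with ties broken arbitrarily.

- *Index rule.* Pull an arm maximizing $\operatorname{ind}(i)\triangleq\min_w(\hat\mu_i^w+b_w)$.
- *Filter rule.* Start from all the arms and scan the lengths in increasing order. At length $w$, discard the arms whose $\hat\mu_i^w$ is more than $2b_w$ below the largest among the remaining arms. If $w$ is the greatest length available to some survivor, pull such a survivor. Otherwise move to the next length.

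| Policy | Rule | Windows | $\kappa$ | $\rho$ |
|---|---|---|---|---|
| RAW-UCB | index | full | 2 | 1 |
| FEWA | filter | full | 4 | 1 |
| EFF-RAW-UCB | index | dyadic | 2 | 3 |
| EFF-FEWA | filter | dyadic | 4 | 3 |

With $\kappa$ and $\rho$ from the table, define
$$c\triangleq\kappa\sigma\sqrt{2\rho\alpha\log T}.$$
The bounds of Seznec et al. (2020) involve $\bar c\triangleq C_\pi\sigma\sqrt{\log T}$, where $C_\pi=\kappa\sqrt{2\alpha}$ for full windows and $C_\pi=(2+\sqrt2)\kappa\sqrt{2\alpha}$ for dyadic windows. Thus $c\le\bar c$ for all four policies.

**Lemma 1.** *Suppose that one of the four policies makes the $n$-th pull of arm $i$ at a good round $t\le T$. Then, for every integer $h\ge1$,*
$$\mu_t^\star\le x_{i,n-h}+\frac{c}{\sqrt h}\,.$$

The lag $h$ may exceed the number of pulls, so the first pulls of an arm are treated like all the others.

## 4 Restless rotting bandits

In this section, the learner follows any of the four policies with $\beta\ge2$. This means $\alpha\ge4$ for RAW-UCB and FEWA, and $\alpha\ge3$ for their efficient variants, as in Seznec et al. (2020).

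### Variation budget bandits

**Setup.** We only need the rewards to be bounded.

**Assumption 2.** *The problem is restless, and its means lie in $[-V,0]$ for some $V>0$.*

The variation budget model of Seznec et al. (2020) is Assumption 2 with $V=V_T$, together with the further constraint $\sum_{t<T}\max_i(\mu_i(t)-\mu_i(t+1))\le V_T$.

**Upper bound.**

**Theorem 1.** *Under Assumption 2,*
$$\mathbb E[R_T]\le2\,(c^2KVT^2)^{1/3}+(K+6)V.$$

Theorem 1 of Seznec et al. (2020), with the lower-order terms written out as in its proof, gives the bound
$$4\,(\bar c^{\,2}KV_TT^2)^{1/3}+2\,(\bar c\,K^2V_T^2T)^{1/3}+6KV_T .$$
It follows from ours because $c\le\bar c$ and $K+6\le6K$. The leading term matches their lower bound, of order $(\sigma^2KV_TT^2)^{1/3}$, up to a logarithmic factor.

**Remark 1.** Under Assumption 2 alone, the variation can be as large as $KV$. The earlier theorem then gives a leading term proportional to $K^{2/3}$, whereas Theorem 1 gives $K^{1/3}$.

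### Piece-wise stationary bandits

**Setup.** We now limit the number of changes.

**Assumption 3.** *Assumption 2 holds, and $\{1,\dots,T\}$ splits into at most $\Upsilon_T$ intervals on which all the means are constant.*

Let $\Delta_{i,k}$ be the value of $\mu_t^\star-\mu_i(t)$ on the $k$-th interval.

**Upper bound.** The next two statements imply Theorems 2 and 3 of Seznec et al. (2020).

**Theorem 2.** *Under Assumption 3,*
$$\mathbb E[R_T]\le c\left(\sqrt{\Upsilon_TKT}+\Upsilon_TK\right)+(K+6)V.$$

**Theorem 3.** *Under Assumption 3,*
$$\mathbb E[R_T]\le\sum_{i,k:\,\Delta_{i,k}>0}\frac{c^2}{\Delta_{i,k}}+c\,\Upsilon_TK+(K+6)V.$$

### Proof sketch (full proofs in Appendix D)

By Lemma 1, the $n$-th pull of arm $i$ costs at most $x_{i,n-h}-x_{i,n}+c/\sqrt h$ at a good round. For a constant $h$, the differences sum to at most $hV$ per arm. The good rounds thus cost at most $KVh+cT/\sqrt h$, and optimizing $h$ gives Theorem 1. For Theorems 2 and 3, we apply the lemma to the last good pull of each arm in each interval.

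The earlier proof of Theorem 1 needs one lemma for the first pull of each arm in each batch and another for the later pulls. It then converts the drift within batches into the budget, applies Jensen's inequality, and treats three ranges of $V_T$. For the efficient policies, it also decomposes each average into dyadic blocks. The constant lag and convention (1) remove the batch analysis. Comparing with a single pull removes the decomposition, because one window inside the last $h$ pulls is enough.

## 5 Rested rotting bandits

**Setup.** Here $x_{i,n}=\mu_i(n-1)$ is deterministic and defined for all $n\ge1$. Let $L$ be the largest of the drops $x_{i,n-1}-x_{i,n}$ with $1\le n\le T$. Fix an optimal allocation $(N_i^\star)_i$ of the $T$ pulls. The pulls of arm $i$ beyond the $N_i^\star$-th are its *overpulls*. The pseudo-gap of the first $h$ of them is
$$\Delta_{i,h}\triangleq\theta-\frac1h\sum_{s=1}^hx_{i,N_i^\star+s},\qquad\text{where }\theta\triangleq\min_jx_{j,N_j^\star}.$$
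Let $H_i$ be the largest $h$ with $1\le h<T-N_i^\star$ and $h\Delta_{i,h}^2\le\bar c^{\,2}$, or $0$ if there is none.

**Theoretical guarantees.** The learner follows any of the four policies with $\beta\ge3$, that is, $\alpha\ge5$ for full windows and $\alpha\ge4$ for dyadic windows. The proofs are in Appendix E.

**Proposition 2** (gap-free bound). $\ \mathbb E[R_T]\le\bar c\,(\sqrt{KT}+K)+(K+6)L.$

**Proposition 3** (gap-dependent bound). $\ \mathbb E[R_T]\le\bar c\sum_i(\sqrt{H_i}+1)+(K+6)L.$

These imply Propositions 6 and 7 of Seznec et al. (2020). The latter is stated with $h_i^+\triangleq\max\{h\le T:h\le1+\bar c^{\,2}/\Delta_{i,h-1}^2\}$. Since $H_i\le h_i^+-1$, our term $\bar c\sqrt{H_i}$ is at most their term $\bar c^{\,2}/\Delta_{i,h_i^+-1}$.

## A Outline

Appendix B proves Proposition 1 and Lemma 1. Appendix C checks that our description of the efficient policies agrees with their original pseudocode. Appendices D and E prove the restless and the rested bounds.

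## B Statistical guarantees: Proposition 1 and Lemma 1

**Proof of Proposition 1.** Fix a round $t>K$, an arm $i$, and an interval $I\subseteq\{1,\dots,t-1\}$ of $w$ pull numbers. Let $Z_s$ indicate that $i_s=i$ and $N_{i,s}\in I$. It is determined by $\mathcal H_{s-1}$, so successive conditioning gives
$$\mathbb E\exp\sum_{s<t}Z_s\left(\lambda\varepsilon_s-\lambda^2\sigma^2/2\right)\le1 .$$
Since $\sum_sZ_s\le w$, the sum $S\triangleq\sum_{s<t}Z_s\varepsilon_s$ satisfies $\mathbb Ee^{\lambda S}\le e^{w\lambda^2\sigma^2/2}$. Chernoff's bound yields $\mathbb P(|S|>wb_w)\le2t^{-\alpha}$. Whenever $I$ is a window of arm $i$ at round $t$, we have $S=w(\hat\mu_i^w-\bar\mu_i^w)$.

There are at most $t^2/2$ intervals $I$. A dyadic window of length $w\ge2$ ends at a multiple of $w/2$, so at most $t+t(1+\frac12+\frac14+\cdots)=3t$ intervals can be dyadic windows. In both cases, a union bound shows that round $t$ is bad with probability at most $6Kt^{-\beta}$. Both claims follow from $\sum_{t>K}t^{-2}\le1/K$. ∎

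**Proof of Lemma 1.** If $h\ge n$, then $x_{i,n-h}=\mu_1^\star\ge\mu_t^\star$ by (1). Assume now that $h<n$, which forces $t>K$.

*A window inside the last $h$ pulls.* Arm $i$ has a window whose length and delay satisfy
$$w\ge h/\rho,\qquad d\le h/3,\qquad d+w\le h. \tag{3}$$
For full windows, or if $h=1$, take $w=h$. Otherwise take the power of two in $(h/3,2h/3]$, and note that $d<w/2$. The pulls in this window have numbers at least $n-h$, so
$$\bar\mu_i^w\le x_{i,n-h}\qquad\text{and}\qquad\kappa b_w\le c/\sqrt h. \tag{4}$$
It remains to show that
$$\mu_t^\star\le\bar\mu_i^w+\kappa b_w. \tag{5}$$

*Index rule.* Let $j$ be an arm whose current mean is $\mu_t^\star$. The round is good and $i$ is selected, so by (2),
$$\mu_t^\star\le\min_v\bar\mu_j^v\le\operatorname{ind}(j)\le\operatorname{ind}(i)\le\bar\mu_i^w+2b_w .$$

*Filter rule.* Let $M_v$ be the largest $\bar\mu_j^v$ among the arms that reach the filter of length $v$. An arm attaining it has an estimate of at least $M_v-b_v$, and none of these arms has an estimate above $M_v+b_v$. That arm therefore survives. By (2), $M_v$ is non-decreasing in $v$, and $M_w\ge M_1\ge\mu_t^\star$. Arm $i$ survives the filter of length $w$, so
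$$\bar\mu_i^w\ge\hat\mu_i^w-b_w\ge(M_w-b_w)-2b_w-b_w\ge\mu_t^\star-4b_w .\qquad∎$$

## C Efficient algorithms

Seznec et al. (2020) specify the efficient policies through an update routine. For $m=2$, it keeps one buffer per arm and per power of two $w$, which holds the sum and the number of some most recent observations. Buffer $1$ holds the last observation. A buffer $w\ge2$ receives every new observation. When it holds $w$ of them, its average is stored as $\hat\mu_i^w$ and it is overwritten by a copy of buffer $w/2$. Longer buffers are processed first.

Buffer $w$ is created as a copy of buffer $w/2$ before the latter has discarded anything, so it first fills at pull $w$. Suppose that buffer $w/2$ is full at every multiple of $w/2$, which is true for $w=2$. An overwrite at such a pull leaves $w/2$ observations in buffer $w$. Hence buffer $w$ fills exactly at pulls $w,\frac32w,2w,\dots$. These include all the multiples of $w$, which completes the induction. After $N\ge w$ pulls, the stored average thus has delay $N\bmod(w/2)$, as in Section 3.

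## D Analysis for the restless setting

### Variation budget rotting bandits

**Proof of Theorem 1.** Fix an integer $h\ge1$. If round $t$ is the $n$-th pull of arm $i$, then
$$\mu_t^\star-x_{i,n}\le(x_{i,n-h}-x_{i,n})+\frac c{\sqrt h}+V\,\mathbf 1\{t\in B\}.$$
This is Lemma 1 at a good round, and it follows from Assumption 2 at a bad round. For an arm pulled $N$ times, the first term telescopes:
$$\sum_{n=1}^N(x_{i,n-h}-x_{i,n})=\sum_{s=0}^{h-1}(x_{i,-s}-x_{i,N-s})\le hV .$$
Summing over the arms and using Proposition 1, we get
$$\mathbb E[R_T]\le KVh+\frac{cT}{\sqrt h}+6V .$$
Take $h=1+\big\lfloor(cT/(KV))^{2/3}\big\rfloor$. ∎

### Piece-wise stationary rotting bandits

**Proof of Theorems 2 and 3.** The bad rounds cost at most $6V$ in expectation. Fix an arm $i$ and an interval $k$ with $\Delta\triangleq\Delta_{i,k}>0$. Suppose that $i$ is pulled at $q\ge1$ good rounds of this interval, and that the last of these is its $n$-th pull.

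We apply Lemma 1 twice to that pull. With $h=1$, it gives $\Delta\le c+x_{i,n-1}-x_{i,n}$. If $q\ge2$, pull $n-q+1$ lies in the same interval, so $h=q-1$ gives $\Delta\le c/\sqrt{q-1}$. Therefore
$$q\Delta=(q-1)\Delta+\Delta\le\min\left\{c\sqrt q,\ \frac{c^2}{\Delta}\right\}+c+(x_{i,n-1}-x_{i,n}).$$

Now sum over the at most $\Upsilon_TK$ pairs $(i,k)$. For a given arm, distinct intervals give distinct values of $n$, so the last terms add up to at most $V$ per arm. The second entry of the minimum gives Theorem 3. The first gives Theorem 2, since $\sum\sqrt q\le\sqrt{\Upsilon_TKT}$ by the Cauchy–Schwarz inequality. ∎

## E Rested rotting setting

Summing Lemma 1 over the lags would give the rested bounds with $2c$ in place of $\bar c$. The next lemma keeps the original constant.

**Lemma 2.** *In the setting of Lemma 1, for $1\le h<n$,*
$$\sum_{s=1}^h(\mu_t^\star-x_{i,n-s})\le\bar c\sqrt h .$$

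**Proof.** For full windows, this is (5) with $w=h$. For dyadic windows, take the window in (3). By Lemma 1, the terms with $s\le d$ sum to at most $2c\sqrt d$. The terms are non-increasing in $s$, so their average over $d<s\le h$ is at most their average over $d<s\le d+w$. By (4) and (5), the latter is at most $c/\sqrt h$. The whole sum is thus at most $2c\sqrt d+c(h-d)/\sqrt h$. This expression increases with $d$ on $[0,h]$, and at $d=h/3$ it equals
$$\left(2+\tfrac2{\sqrt3}\right)\kappa\sigma\sqrt{2\alpha h\log T}\le\bar c\sqrt h .\qquad∎$$

**Proof of Propositions 2 and 3.** We first check that $\Delta_{i,h}\ge0$. It is enough that $x_{i,N_i^\star+1}\le x_{j,N_j^\star}$ for all $j$. If $j=i$ or $N_j^\star=0$, this follows from monotonicity and (1). Otherwise, its failure would let us improve the optimal allocation by moving one pull from $j$ to $i$.

If the learner makes no overpull, its regret is zero. Otherwise it misses as many pulls of the optimal allocation as it makes overpulls. Each missed pull has a mean between $\theta$ and $\mu_T^\star$. Hence $\theta\le\mu_T^\star$, and
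$$R_T\le\sum_{\text{overpulls }(i,n)}(\mu_T^\star-x_{i,n}). \tag{6}$$

Consider an arm $i$ with an overpull at a good round. Let the last such overpull be its pull $n=N_i^\star+h_i+1$, made at round $t$. For all other arms, set $h_i=0$. Since $\mu_T^\star\le\mu_t^\star$, Lemma 1 with $h=1$ shows that pull $n$ contributes at most $c+L$ to (6). If $h_i\ge1$, Lemma 2 bounds the contribution of the earlier overpulls:
$$0\le h_i\Delta_{i,h_i}\le\sum_{s=1}^{h_i}(\mu_T^\star-x_{i,n-s})\le\bar c\sqrt{h_i}.$$
In particular, $h_i\le H_i$.

Every overpull not yet counted occurs at a bad round $t$. It contributes at most $Lt$, because its arm has dropped at most $t$ times from $\mu_1^\star$. Altogether,
$$R_T\le\bar c\sum_i\sqrt{h_i}+K(c+L)+L\sum_{t\in B}t .$$
The last term has expectation at most $6L$ by Proposition 1. Proposition 2 follows from $\sum_i\sqrt{h_i}\le\sqrt{KT}$, and Proposition 3 from $h_i\le H_i$. ∎
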